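# From Linear to $n^{\Theta(n)}$: Expected Innermost Complexity of Disjoint Unions of Probabilistic Term Rewrite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For innermost rewriting, strong almost-sure termination is known to be modular for disjoint unions of probabilistic term rewrite systems (PTRSs). We study by how much such a union can increase the expected innermost derivational complexity. For every $a\ge3$, we construct two finite PTRSs of linear complexity, over disjoint signatures with arities at most $a$, whose union has complexity $n^{(1-1/a)n}/(\log n)^{\Theta(n)}$. We prove an upper bound of the same form for all such pairs. If both systems are left-linear, the union costs at most a factor $n\cdot3^{n/3}$, and the base $3^{1/3}$ is optimal. If both are non-overlapping, the same upper bound holds, and the factor can still be $2^{\Omega(n/\log^4n)}$. If both are orthogonal, every bound $O(n^k)$ with $k\ge1$ is preserved.

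*Keywords:* Probabilistic Programming, Term Rewriting, Expected Complexity, Modularity.

## 1. Introduction

A large rewrite system is easier to analyze if it can be split into parts. The simplest case is a *disjoint union*, where the parts share no function symbol. Innermost termination is modular for disjoint unions of term rewrite systems (TRSs) [Gra95]. Such a union is also cheap: for start terms of size $n$, it multiplies the innermost derivational complexity by at most $n$ (see Thm. 3.6(iii)).

*Probabilistic* TRSs [BG05, ADY20] combine non-deterministic and random choices. A PTRS is *strongly almost-surely terminating* (SAST) if, for each term, the expected lengths of its evaluations have a finite bound. Kassing and Giesl [KG25] introduced the *expected derivational complexity*, which measures this bound as a function of the term size. They also proved that innermost SAST is modular for disjoint unions [KG25, Thm. 7.8].

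Their proof replaces a mixed start term by finitely many terms over a single signature, called its *disjoint union abstraction*. The abstraction guesses which foreign subterms collapse and which become equal. It can contain $n^{\Theta(n)}$ terms, so it does not transfer polynomial bounds from the parts to the union.

We show that this loss is unavoidable, and we determine how it depends on left-linearity and non-overlappingness. Table 1 gives the results for components of linear complexity.

| Both components are | Upper bound for every union | Lower bound for some union of finite PTRSs |
|---|---|---|
| arbitrary, with arities $\le a$ (where $a\ge3$) | $n^{(1-1/a)n}/(\log n)^{\Omega(n)}$ | $n^{(1-1/a)n}/(\log n)^{O(n)}$ |
| left-linear | $O(n^2\,3^{n/3})$ | $\Omega(\beta^n)$, for any given $\beta<3^{1/3}$ |
| non-overlapping | $O(n^2\,3^{n/3})$ | $2^{\Omega(n/\log^4n)}$ |
| orthogonal | $O(n)$ | $\Omega(n)$ (trivial) |

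*Table 1: Expected innermost derivational complexity of a disjoint union of two PTRSs for which this complexity is $O(n)$.*

The idea of the main example is as follows. The first system quickly builds a huge random term, a *lock*, which can only be traversed with the right *key*. On its own, this system computes keys independently of locks, so long traversals are improbable. The second system cannot produce any symbol of the first. However, it can choose which of its own subterms become equal, and it can do so *after* the lock has been drawn. In this way it passes on $\Theta(n\log n)$ bits of the key.

### Structure

Section 2 recalls probabilistic rewriting. We prove the upper bounds in Section 3, the lower bounds in Section 4, and the result for orthogonal systems in Section 5. Section 6 discusses related work and Section 7 concludes. One technical lemma is proved in App. A.

### Novel Contributions of the Paper

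- Matching bounds of order $n^{\Theta(n)}$ on the cost of a disjoint union under innermost rewriting (Thm. 3.6 and 4.2).
- The optimal exponential base for left-linear systems (Thm. 4.3).
- A nearly exponential lower bound for non-overlapping systems (Thm. 4.4).
- Modularity of polynomial expected innermost complexity for orthogonal systems, with the same degree (Thm. 5.1).
- A repair of the numerical bound in the proof of [KG25, Thm. 7.8] (Counterex. 3.1 and Lemma 3.5). The statement of that theorem is unaffected.

## 2. Preliminaries

We use standard notation for term rewriting [BN98]. The size $|t|$ counts the symbol and variable occurrences in $t$. We write $\log$ for the binary logarithm.

### 2.1. Probabilistic Rewriting and Expected Complexity

A PTRS $\mathcal P$ over a signature $\Sigma$ is a countable set of rules $\ell\to\{p_1:r_1,\dots,p_k:r_k\}$. Here $\ell$ is not a variable, all variables of the $r_j$ occur in $\ell$, and the $p_j>0$ sum to $1$. We abbreviate $\ell\to\{1:r\}$ by $\ell\to r$. A step $C[\ell\sigma]\to\{p_j:C[r_j\sigma]\}_j$ is *innermost* if all proper subterms of $\ell\sigma$ are normal forms. **Unless stated otherwise, all steps are innermost.**

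Left-linearity and non-overlappingness are defined via left-hand sides as for TRSs, and *orthogonal* means both. A PTRS is *linear* if no $\ell$ or $r_j$ repeats a variable. It is *non-collapsing* if no $r_j$ is a variable.

A *rewrite sequence tree* (RST) is a possibly infinite tree of terms in which the children of each inner node are the outcomes of one step. We view it as a random *run* from the root. The choice of the next step may depend on all earlier outcomes, and we attribute this choice to a *scheduler*. The *expected derivation height* $\operatorname{edh}_{\mathcal P}(t)$ is the supremum of the expected numbers of steps of all RSTs with root $t$. As in [KG25], the *expected derivational complexity* is
$$\operatorname{edc}_{\mathcal P}(n)=\sup\{\operatorname{edh}_{\mathcal P}(t)\mid t\text{ is a term over }\Sigma,\ |t|\le n\}.$$

We use two standard facts, cf. [BG05, ADY20].

- **(R1)** Every step $t\to\{p_j:t_j\}_j$ satisfies $\operatorname{edh}(t)\ge1+\sum_jp_j\operatorname{edh}(t_j)$.
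- **(R2)** Let $\Phi\ge0$ be a function on the nodes of an RST. Suppose that in expectation, no step increases $\Phi$ and each *marked* step decreases it by at least $1$. Then the expected number of marked steps is at most the value of $\Phi$ at the root.

For (R1), one joins RSTs for the $t_j$. For (R2), one sums the inequalities up to a finite depth and takes the limit.

### 2.2. Root-Deterministic Systems

We call a PTRS *root-deterministic* if the left-hand sides of different rules have no common instance. Every non-overlapping PTRS has this property.

For such systems, leftmost-innermost rewriting leaves no choice, and we call it the *canonical evaluation*. On $f(t_1,\dots,t_k)$, it evaluates the arguments independently and then continues at the root. Let $T(t)$ be its expected number of steps. If $T(t)<\infty$, let ${\downarrow}t$ be its random result.

**Lemma 2.1 (Canonical Evaluation).** *If $\mathcal P$ is root-deterministic, then $\operatorname{edh}_{\mathcal P}(t)=T(t)$ for all $t$.*

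*Proof.* Consider a step $C[s]\to\{p_j:C[s_j]\}_j$ with redex $s$. We claim that $T(C[s])=1+\sum_jp_jT(C[s_j])$ and that, if this number is finite, ${\downarrow}C[s]$ is the $p_j$-mixture of the ${\downarrow}C[s_j]$.

For the empty context, this holds because only one rule applies to $s$. The general case follows by induction on $C$. Indeed, the costs of the arguments add up, their results are independent, and the remaining evaluation depends only on these results.

Now (R2) gives $\operatorname{edh}\le T$. The converse is trivial. ∎

**Lemma 2.2 (Linear Bounds).** *Let $\mathcal P$ be root-deterministic and $C\ge0$. Let $\Psi$ map distributions of normal forms to $[0,\infty]$, with $\Psi(x)=0$ for variables $x$. Suppose that for every symbol $f$ and all independent random normal forms $U_1,\dots,U_k$ with finite $\Psi(U_i)$,*
$$\mathbb E\,T(f(U_1,\dots,U_k))+\Psi({\downarrow}f(U_1,\dots,U_k))\ \le\ C+\sum_i\Psi(U_i).\tag{$*$}$$
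*Then $\operatorname{edc}_{\mathcal P}(n)\le Cn$.*

*Proof.* Structural induction gives $T(t)+\Psi({\downarrow}t)\le C|t|$. Apply Lemma 2.1. ∎

## 3. Upper Bounds for Disjoint Unions

From now on, $\mathcal P_1$ and $\mathcal P_2$ are PTRSs over disjoint signatures $\Sigma_1$ and $\Sigma_2$, and
$$\mathcal P=\mathcal P_1\cup\mathcal P_2,\qquad e(n)=\max\{\operatorname{edc}_{\mathcal P_1}(n),\operatorname{edc}_{\mathcal P_2}(n)\}.$$

We follow the idea of the disjoint union abstraction [KG25, Def. 7.5]. For $d\in\{1,2\}$, it keeps symbols from $\Sigma_d$ and replaces any other subterm by a fresh variable or by an abstraction of one of its arguments. Variables may then be identified. The proof of [KG25, Thm. 7.8] bounds $\operatorname{edh}(t)$ by the number of these terms times their maximal height. This bound needs a correction, since a value can also travel *through* a part of the term over its own signature.

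**Counterexample 3.1 (Values Can Skip Layers).** Let $\mathcal P_2=\{\mathsf K(\mathsf G(x))\to x\}$, and let $\mathcal P_1$ consist of
$$\mathsf h(\mathsf k(x))\to x,\qquad\mathsf k(\mathsf a)\to\mathsf b,\qquad\mathsf f(\mathsf a)\to\mathsf s^L(\mathsf b),\qquad\mathsf s(x)\to x.$$
The term $t=\mathsf f(\mathsf K(\mathsf h(\mathsf k(\mathsf G(\mathsf a)))))$ reaches $\mathsf f(\mathsf a)$ in two steps and has height $L+3$. Its abstractions for $\Sigma_1$ are $\mathsf f(x)$, $\mathsf f(\mathsf h(\mathsf k(x)))$, and $\mathsf f(\mathsf h(\mathsf k(\mathsf a)))$, and there are four for $\Sigma_2$. All seven have height at most $1$, independently of $L$.

### 3.1. Layers and Values

Fix a start term $t$ with $|t|\le n$ and an RST for it. A position of $t$ has *color* $d$ if its symbol is in $\Sigma_d$, and color $0$ if it is a variable. A *layer* is a maximal connected set of positions of one color. Its topmost position is a *layer root*.

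During a run, a position $v$ of $t$ is *finished* from the first moment at which the current term has a normal form at $v$. This normal form is its *value* $\operatorname{val}(v)$. Before that moment, no step can take place strictly above $v$. In particular, all positions below a finished position are finished.

A step is *owned* by the lowest unfinished position $v$ of $t$ at or above its redex. Then all children of $v$ are finished. Otherwise, no step would yet have occurred at or above $v$, and the innermost redex would lie in an unfinished child.

So if $v$ carries $f\in\Sigma_d$, the steps owned by $v$ evaluate $f(\operatorname{val}(v.1),\dots,\operatorname{val}(v.k))$. They are $\mathcal P_d$-steps. The maximal subterms whose roots are outside $\Sigma_d$ are normal forms, and they are only moved, copied, or erased.

**Lemma 3.2 (Origins).** *Let $v$ be finished, and let $s$ be a subterm of $\operatorname{val}(v)$ with root in $\Sigma_d$. Suppose that $s$ stands directly below a symbol outside $\Sigma_d$, or that $s=\operatorname{val}(v)$ and $v$ does not have color $d$. Then $s=\operatorname{val}(w)$ for a layer root $w$ of color $d$ strictly below $v$.*

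*Proof.* We use induction on $t|_v$. Variables are trivial, so let $v$ carry the symbol $f$.

If $f\in\Sigma_d$, then $s$ already stood directly below a symbol outside $\Sigma_d$ in some $\operatorname{val}(v.i)$, and the induction hypothesis applies.

Otherwise, the steps owned by $v$ treat maximal subterms with roots in $\Sigma_d$ as a whole. So $s$ already stood directly below a symbol outside $\Sigma_d$ in $f(\operatorname{val}(v.1),\dots,\operatorname{val}(v.k))$. The induction hypothesis applies unless $s=\operatorname{val}(v.i)$ and $v.i$ has color $d$. In that case, take $w=v.i$. ∎

### 3.2. Skeletons

**Definition 3.3 (Skeleton, Guess).** A *$d$-skeleton* at a position $w$ of $t$ is built as follows.

- If $w$ has color $d$, then *keep* $w$ and choose a $d$-skeleton at each child.
- Otherwise, either declare $w$ a *hole*, or *jump* to a layer root $w'$ of color $d$ below $w$ and choose a $d$-skeleton at $w'$.

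A *guess* is a skeleton together with a partition of its holes. Its *term* consists of the kept symbols and has one variable for each class of holes. This is a term over $\Sigma_d$ of size at most $n$.

Jumps may go to any depth, which covers Counterex. 3.1.

**Lemma 3.4 (Number of Skeletons).** *There are at most $3^{n/3}$ $d$-skeletons at any position.*

*Proof.* Let $\rho=3^{1/3}$, so that $j\le\rho^j$ for all $j\in\mathbb N$. Let $N(w)$ be the number of skeletons at $w$, and let $\|w\|$ be the size of $t|_w$. We show by induction that $N(w)\le\rho^{\|w\|-1}$ if $w$ has color $d$, and $N(w)\le\rho^{\|w\|}$ otherwise. In the first case, $N(w)$ is the product of the numbers for the children, and the claim follows.

In the second case, let $c_1,\dots,c_r$ be the topmost positions of color $d$ below $w$. We use the inequality $1+\sum_i(x_i-1)\le\prod_ix_i$ for $x_i\ge1$. If $b$ ranges over the topmost positions below $c_j$ that do not have color $d$, then $N(c_j)=\prod_bN(b)$. So jumps to targets strictly below $c_j$ contribute $\sum_b(N(b)-1)\le N(c_j)-1$ skeletons. Hence
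$$N(w)\le r+1+2\sum_j(N(c_j)-1)\le(r+1)\prod_jN(c_j)\le\rho^{r+1}\prod_j\rho^{\|c_j\|-1}\le\rho^{\|w\|}.\qquad∎$$

A run *refutes* a guess as soon as one of the following happens:

- **(F1)** A finished hole has a value with root in $\Sigma_d$.
- **(F2)** For a jump from a finished position $b$ to $w$, we have $\operatorname{val}(b)\ne\operatorname{val}(w)$.
- **(F3)** On the finished holes, the partition differs from equality of values.

**Lemma 3.5 (Simulation).** *Consider a guess at a position $v$ of color $d$, with term $q$. The expected number of steps that are owned by kept positions and start before the guess is refuted is at most $\operatorname{edh}_{\mathcal P_d}(q)$. If $\mathcal P_d$ is left-linear, this also holds without (F3).*

*Proof.* Consider a moment at which the guess is not refuted. Let $s$ be a term whose maximal subterms with roots outside $\Sigma_d$ are values of finished holes. Let $\overline s$ result from replacing these subterms by the variables of their classes.

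The replaced subterms are normal forms, and no left-hand side of $\mathcal P_d$ can look into them. By (F3), the replacement preserves equality and inequality. So the steps of $s$ correspond exactly to the $\mathcal P_d$-steps of $\overline s$. For left-linear $\mathcal P_d$, the names of variables are irrelevant for rewriting. Then we may use one variable for all holes and need not require (F3).

We define a current term $q(w)$ for each position $w$ of the skeleton:

- For a hole, it is the variable of its class.
- For a jump from $w$ to $w'$, it is $q(w')$.
- For a kept position with symbol $f$ and an unfinished child, it is $f(q(w.1),\dots,q(w.k))$.
- For a kept position whose children are finished, it is $\overline s$. Here $s$ is the current subterm at $w$, or $\operatorname{val}(w)$ once $w$ is finished.

By induction from the holes upwards, (F1) and (F2) ensure that these terms are defined and that $q(w)=\overline{\operatorname{val}(w)}$ for finished $w$. Hence the last two clauses agree at the moment when the last child of $w$ finishes.

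It follows that $q(v)$ is initially $q$, and that it changes only in steps owned by kept positions. In such a step, it performs the corresponding $\mathcal P_d$-step with the same probabilities. Let $\Phi=\operatorname{edh}_{\mathcal P_d}(q(v))$ before refutation and $\Phi=0$ afterwards. The claim follows from (R1) and (R2). ∎

Let $B(m)$ be the Bell number, i.e., the number of partitions of an $m$-element set.

**Theorem 3.6 (Upper Bounds for Disjoint Unions).**

1. *(i) We have $\operatorname{edc}_{\mathcal P}(n)\le n\cdot3^{n/3}\cdot B(m)\cdot e(n)$ for $m=n$. If all arities are at most $a\ge1$, this holds for $m=\lfloor n-(n-1)/a\rfloor$.*
2. *(ii) If both components are left-linear, or both are root-deterministic, then $\operatorname{edc}_{\mathcal P}(n)\le n\cdot3^{n/3}\cdot e(n)$.*
3. *(iii) If both components are ordinary TRSs, then $\operatorname{edc}_{\mathcal P}(n)\le n\cdot e(n)$.*

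*Proof.* Assume $e(n)<\infty$. We bound the expected number of steps owned by a position $v$ of color $d$, and then sum over $v$.

Whenever $v$ owns a step, all positions strictly below $v$ are finished. Then some guess at $v$ is not refuted. To find it, proceed downwards from $v$. At a position $b$ not of color $d$, place a hole if the root of $\operatorname{val}(b)$ is outside $\Sigma_d$, and jump according to Lemma 3.2 otherwise. Finally, partition the holes by their values. Thus, by Lemma 3.5, $v$ owns at most $e(n)$ expected steps per guess.

(i) The holes of a skeleton are pairwise parallel, so there are at most as many holes as $t$ has leaves. There are at most $m$ leaves, since arities at most $a$ force at least $(|t|-1)/a$ inner positions. By Lemma 3.4, there are at most $3^{n/3}B(m)$ guesses.

(ii) For left-linear systems, one partition per skeleton suffices by Lemma 3.5.

For root-deterministic systems, $\mathcal P$ is root-deterministic too, so we may consider the canonical evaluation by Lemma 2.1. Fix a skeleton and sample the evaluations of the subterms at its holes in advance. By (i), they terminate almost surely. Conditioning on them determines the partition by values. It does not change the probabilities of steps owned by kept positions, and these are the only probabilities used in the proof of Lemma 3.5. So each skeleton contributes at most $e(n)$.

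(iii) The RST is a single path, so one guess per position suffices. ∎

Since there are finitely many guesses, this argument also confirms that innermost SAST is modular.

Berend and Tassa [BT10] showed that $B(m)<(0.792\,m/\ln(m+1))^m$ for all $m\ge1$. So for $e(n)=O(n)$ and fixed $a\ge2$, part (i) yields
$$\operatorname{edc}_{\mathcal P}(n)\le n^{(1-1/a)n}/(\log n)^{\Omega(n)}.\tag{$**$}$$

## 4. Lower Bounds for Disjoint Unions

Each construction in this section has two parts. We prove that the components have linear complexity on *all* their terms, and then we give expensive start terms for the union.

### 4.1. Locks and Keys

Let $\mathsf c_0,\dots,\mathsf c_r$ and $\mathsf p$ be constructors of arity $r+1$. Let $K_0,\dots,K_r$ be terms that contain the variable $z$ but none of $x_0,\dots,x_r$, such that no two of them have a common instance. Consider a root-deterministic PTRS whose only rules for $\mathsf f$ are the *lock rules*
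$$\mathsf f(\mathsf c_i(x_0,\dots,x_r),K_i)\to\mathsf p(\mathsf f(x_0,z),\dots,\mathsf f(x_r,z))\qquad(0\le i\le r).$$
For normal forms $x,y$, let $M(x,y)$ be the number of steps in the evaluation of $\mathsf f(x,y)$. For a random normal form $X$, let
$$W(X)=\sup_y\ \mathbb E\,M(X,y),$$
where $y$ ranges over the normal forms of this PTRS. So $W(X)$ is the cost of the lock $X$ under the best key chosen in advance.

**Lemma 4.1 (Properties of $W$).**

1. *(i) If $X$ and $Y$ are independent, then $\mathbb E\,M(X,Y)\le W(X)$.*
2. *(ii) $W(\mathsf c_i(X_0,\dots,X_r))\le1+\sum_jW(X_j)$.*
3. *(iii) If $I$ is uniform on $\{0,\dots,r\}$ and independent of $X$, then $W(\mathsf c_I(X,\dots,X))\le1+W(X)$.*
4. *(iv) The value of $W$ on a mixture is at most the corresponding average of its values. If the root of $X$ is never a $\mathsf c_i$, then $W(X)=0$.*

*Proof.* If $y=K_i\sigma$, then $M(\mathsf c_i(x_0,\dots,x_r),y)=1+\sum_jM(x_j,z\sigma)$. In all other cases, $M=0$. This gives (ii). For (iii), a fixed $y$ matches at most one $K_i$, so the expected cost is at most $\frac1{r+1}\bigl(1+(r+1)W(X)\bigr)$. Parts (i) and (iv) follow from the definition. ∎

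Part (iii) is the central point. A random level multiplies the size of a lock by about $r+1$, but adds at most $1$ to its cost.

### 4.2. Arbitrary Systems

**Theorem 4.2 (From Linear to $n^{\Theta(n)}$).** *For every $a\ge3$, there are finite PTRSs $\mathcal P_1,\mathcal P_2$ over disjoint signatures with arities at most $a$ such that*
$$\operatorname{edc}_{\mathcal P_1}(n)\le3an,\qquad\operatorname{edc}_{\mathcal P_2}(n)\le5n,\qquad\operatorname{edc}_{\mathcal P_1\cup\mathcal P_2}(n)=\frac{n^{(1-1/a)n}}{(\log n)^{\Theta(n)}}.$$
*Moreover, $\mathcal P_1$ is non-overlapping, $\mathcal P_2$ is linear, and both are non-collapsing.*

*Proof.* We write lists with "$::$" and $\mathsf{nil}$. The system $\mathcal P_1$ has eight rules:
$$\begin{aligned}
\mathsf{pack}(x_1,\dots,x_{a-1},u)&\to x_1::\dots::x_{a-1}::u&&(1)\\
\mathsf g(y::u,v,x)&\to\{\tfrac12:\mathsf g(u,v,\mathsf c_0(x,x)),\ \tfrac12:\mathsf g(u,v,\mathsf c_1(x,x))\}&&(2)\\
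\mathsf g(\mathsf{nil},v,x)&\to\{\tfrac12:\mathsf g(v,v,x),\ \tfrac12:\mathsf c_0(x,\mathsf{nil})\}&&(3)\\
\mathsf{cmp}(x::u,v,y::z)&\to\mathsf{key}(\mathsf{eq}(x,y),\mathsf{eq}(x,y),\mathsf{cmp}(u,v,y::z))&&(4)\\
\mathsf{cmp}(\mathsf{nil},v,y::z)&\to\{\tfrac12:\mathsf{cmp}(v,v,z),\ \tfrac12:\mathsf{nil}\}&&(5)\\
\mathsf{eq}(x,x)&\to\{\tfrac12:\mathsf 0,\ \tfrac12:\mathsf 1\}&&(6)\\
\mathsf f(\mathsf c_0(x,y),\mathsf{key}(u,u,z))&\to\mathsf p(\mathsf f(x,z),\mathsf f(y,z))&&(7)\\
\mathsf f(\mathsf c_1(x,y),\mathsf{key}(\mathsf 0,\mathsf 1,z))&\to\mathsf p(\mathsf f(x,z),\mathsf f(y,z))&&(8)
\end{aligned}$$
Here $\mathsf g$ builds a random lock, and $\mathsf{cmp}$ builds a key by comparing the elements of two lists. We call the first outcome of (3) or (5) a *restart*. Rules (7) and (8) are lock rules with $r=1$.

The system $\mathcal P_2$ lets the scheduler write a bit string. It has four rules:
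$$\begin{aligned}
\mathsf A&\to\mathsf H(\mathsf S(\mathsf Z),\mathsf Z,\mathsf Z)&&(9)\\
\mathsf H(\mathsf S(u),v,x)&\to\mathsf H(u,\mathsf S(\mathsf S(v)),\mathsf B_i(x))\qquad\text{for }i\in\{0,1\}&&(10)\\
\mathsf H(\mathsf Z,v,x)&\to\{\tfrac14:\mathsf H(v,\mathsf Z,x),\ \tfrac34:\mathsf B_0(x)\}&&(11)
\end{aligned}$$
The syntactic properties are immediate.

**1. $\mathcal P_1$ has linear complexity.** Let $\operatorname{len}(x::u)=1+\operatorname{len}(u)$, and let $\operatorname{len}$ be $0$ on all other terms. We verify $(*)$ for $\Psi(X)=3\,\mathbb E\operatorname{len}(X)+W(X)$ and $C=3a$.

- For constructors, $(*)$ follows from the definition of $\operatorname{len}$ and from Lemma 4.1(ii) and (iv).
- For $\mathsf{eq}$, the left side is at most $1$. For $\mathsf{pack}$, it is $1+3(a-1)+3\,\mathbb E\operatorname{len}(U_a)$.
- For $\mathsf f$, the expected cost is at most $W(U_1)$ by Lemma 4.1(i). The result has root $\mathsf f$ or $\mathsf p$, so its $\Psi$-value is $0$.
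- For $\mathsf{cmp}$, put $\lambda=\mathbb E\operatorname{len}(U_1)+\mathbb E\operatorname{len}(U_2)$. For fixed arguments, in expectation (5) is used at most twice and restarts at most once. So (4) is used at most $\lambda$ times in expectation, and each use causes at most two steps with (6). The expected cost is at most $2+3\lambda$. The result has root $\mathsf{cmp}$, $\mathsf{key}$, or $\mathsf{nil}$, so its $\Psi$-value is $0$.
- For $\mathsf g$, let $L$ be the number of uses of (2). As before, $\mathbb E L\le\lambda$, and the expected cost is at most $2+\lambda$. Condition on $U_1$, $U_2$, and the outcomes of (3). This fixes $L$ and whether the result has root $\mathsf g$. If it does not, the result is $\mathsf c_0(X,\mathsf{nil})$, where $X$ arises from $U_3$ by adding $L$ independent random levels. By Lemma 4.1(ii)–(iv), the result has $\Psi$-value at most $1+\lambda+W(U_3)$. So the left side is at most $3+2\lambda+W(U_3)$.

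Lemma 2.2 gives $\operatorname{edc}_{\mathcal P_1}(n)\le3an$.

**2. $\mathcal P_2$ has linear complexity.** Let $s(u)$ be the number of leading $\mathsf S$-symbols of $u$. Give each occurrence of $\mathsf A$ the weight $5$, and each occurrence of a subterm $\mathsf H(u,v,x)$ the weight $2s(u)+\frac12s(v)+2$. Let $\Phi(t)\le5|t|$ be the total weight of $t$.

Rules (9) and (10) decrease the weight at the redex by $1$. Rule (11) changes it from $\frac12s(v)+2$ to $\frac12s(v)+\frac12$ in expectation. All other weights are preserved or erased, since the rules are linear and no side of a rule is a variable or has root $\mathsf S$. By (R2), $\operatorname{edc}_{\mathcal P_2}(n)\le5n$.

**3. The scheduler can aim at one of $k$ values.** For $k\ge2$, let $h$ be minimal with $2^h-1\ge\log k$. Then $2^h\le2+2\log k$. With probability $\frac34\cdot4^{-(h-1)}$, the evaluation of $\mathsf A$ uses (11) exactly $h$ times. In that case, it writes $2^h-1$ bits of the scheduler's choice. Hence there are distinct normal forms $\alpha_1,\dots,\alpha_k$ such that the scheduler can reach any chosen $\alpha_j$ from $\mathsf A$ with probability at least
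$$\delta=(2+2\log k)^{-2}.$$

**4. The union is expensive.** Let $m$ be a multiple of $a-1$. Let $N$ be a list of $k$ copies of $\mathsf{nil}$, and $R$ a list of $k$ copies of $\mathsf A$. Let $Y=\mathsf{pack}(\mathsf A,\dots,\mathsf A,\mathsf{pack}(\dots,\mathsf{nil}))$ contain $m$ copies of $\mathsf A$. The term
$$t=\mathsf f\bigl(\mathsf g(\mathsf{nil},N,\mathsf{nil}),\ \mathsf{key}(\mathsf{nil},\mathsf{nil},\mathsf{cmp}(\mathsf{nil},R,\mathsf{nil}::Y))\bigr)$$
has size $\frac a{a-1}m+4k+14$. Evaluate it leftmost-innermost and consider the following events. Each probability is conditional on the earlier events.

(a) The $\mathsf g$-term restarts exactly $m$ times. This has probability $2^{-m-1}$. Its value is then $\mathsf c_0(X,\mathsf{nil})$, where $X$ is a complete binary tree with $mk$ levels of $\mathsf c$-symbols. Read from the top, their indices form a uniformly random word in $\{0,1\}^{mk}$.

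(b) Each of the $m$ consecutive blocks of length $k$ in this word contains exactly one $1$. This has probability $k^m2^{-mk}$. Let $\varphi(i)$ be the place of the $1$ in block $i$.

(c) The $j$-th $\mathsf A$ in $R$ evaluates to $\alpha_j$, and the $i$-th $\mathsf A$ in $Y$ evaluates to $\alpha_{\varphi(i)}$, for all $i,j$. The scheduler knows $\varphi$, so it achieves this with probability at least $\delta^{k+m}$.

(d) The first $m$ uses of (5) are restarts. This has probability $2^{-m}$. Then $\mathsf{cmp}$ creates $mk$ nested $\mathsf{key}$-cells. Cell $j$ of block $i$ receives two copies of $\mathsf{eq}(\alpha_j,\alpha_{\varphi(i)})$. For $j\ne\varphi(i)$, these copies are equal normal forms.

(e) In each of the $m$ cells with $j=\varphi(i)$, the two copies evaluate to $\mathsf 0$ and $\mathsf 1$, in this order. This has probability $4^{-m}$.

If all five events occur, the key fits every level, and the evaluation of $\mathsf f$ takes $2^{mk}$ steps. Thus
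$$\operatorname{edh}_{\mathcal P}(t)\ge\tfrac12\,(k/16)^m\,\delta^{k+m}.$$
For large $n$, take $k=\lfloor n/\log n\rfloor$ and the largest admissible $m$ with $|t|\le n$. Then $m=(1-1/a)n-O(n/\log n)$, so $n^m=n^{(1-1/a)n}2^{-O(n)}$. This gives $\operatorname{edc}_{\mathcal P}(n)\ge n^{(1-1/a)n}/(\log n)^{O(n)}$. The upper bound is $(**)$. ∎

### 4.3. Left-Linear Systems

Left-linear rules cannot test equality, so the key has to be passed on by collapsing rules. The next example obtains almost three choices from every three symbols, which matches Lemma 3.4.

**Theorem 4.3 (The Base $3^{1/3}$ is Optimal).** *For every $1<\beta<3^{1/3}$, there are finite left-linear PTRSs over disjoint signatures with $e(n)=O(n)$ and $\operatorname{edc}_{\mathcal P}(n)=\Omega(\beta^n)$. The second component can always be the TRS*
$$\mathcal P_2=\{\mathsf G(x,y)\to x,\quad\mathsf G(x,y)\to y,\quad\mathsf G(x,y)\to\mathsf O\}.$$

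*Proof.* Every $\mathcal P_2$-step decreases the size, so $\operatorname{edc}_{\mathcal P_2}(n)\le n$. For $r\ge2$, let $\mathcal P_1$ consist of the lock rules with $K_0=\mathsf{key}(y,z)$ and $K_i=\mathsf{key}_i(z)$ for $1\le i\le r$, together with
$$\begin{aligned}
\mathsf{coin}&\to\{\tfrac1r:\mathsf b_1,\dots,\tfrac1r:\mathsf b_r\}\\
\mathsf{key}(\mathsf b_i,z)&\to\mathsf{key}_i(z)\qquad(1\le i\le r)\\
\mathsf{pack}(y_1,\dots,y_r,z)&\to\mathsf{key}(y_1,\dots\mathsf{key}(y_r,z)\dots)\\
\mathsf g(x)&\to\{\tfrac1{r+2}:\mathsf g(\mathsf c_0(x,\dots,x)),\ \dots,\ \tfrac1{r+2}:\mathsf g(\mathsf c_r(x,\dots,x)),\ \tfrac1{r+2}:x\}.
\end{aligned}$$

This system is left-linear and root-deterministic. We verify $(*)$ for $\Psi=W$ and $C=2r+3$. Constructors and $\mathsf f$ are handled as before. The symbols $\mathsf{coin}$, $\mathsf{key}$, and $\mathsf{pack}$ cost at most $r+1$ steps, and their results have $W$-value $0$. In expectation, $\mathsf g$ costs $r+2$ steps and adds $r+1$ random levels, so Lemma 4.1(iii) and (iv) apply. Hence $\operatorname{edc}_{\mathcal P_1}(n)\le(2r+3)n$.

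Now let $m$ be a positive multiple of $r$, and put $\gamma=\mathsf G(\mathsf{coin},\mathsf{coin})$. Let
$$t=\mathsf f\bigl(\mathsf g(\mathsf b_1),\ \mathsf{pack}(\gamma,\dots,\gamma,\mathsf{pack}(\dots,\mathsf b_1))\bigr)$$
contain $m$ copies of $\gamma$. Then $|t|=(3+1/r)m+4$.

For each word $i_1\dots i_m$ over $\{0,\dots,r\}$, the $\mathsf g$-term yields the lock with exactly these levels with probability $(r+2)^{-m-1}$. The scheduler then evaluates the $j$-th copy of $\gamma$ as follows.

- If $i_j=0$, it returns $\mathsf O$. The resulting cell matches $K_0$ with probability $\pi_0=1$.
- If $i_j>0$, it returns $\mathsf b_{i_j}$ if one of the two coins shows this value. The resulting cell matches $K_{i_j}$ with probability $\pi_{i_j}=2/r-1/r^2$.

If all cells match, $\mathsf f$ takes at least $(r+1)^{m-1}$ steps. Since $\sum_i\pi_i=3-1/r$, summing over all words gives
$$\operatorname{edh}_{\mathcal P}(t)\ge\frac1{(r+1)(r+2)}\left(\Bigl(3-\frac1r\Bigr)\frac{r+1}{r+2}\right)^m.$$
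As $r\to\infty$, the $(3+1/r)$-th root of the base tends to $3^{1/3}$. ∎

### 4.4. Non-Overlapping Systems

Both examples above use the scheduler to correlate the key with the lock. For non-overlapping systems, the scheduler gains nothing by Lemma 2.1. Nevertheless, polynomial complexity is not modular. The reason is that one component can recognize and discard failed random trials of the other.

**Theorem 4.4 (Non-Overlappingness Does Not Suffice).** *There are a finite orthogonal PTRS $\mathcal P_1$ and a finite non-overlapping PTRS $\mathcal P_2$ over disjoint signatures with $e(n)\le7n$ and $\operatorname{edc}_{\mathcal P}(n)\ge2^{\Omega(n/\log^4n)}$.*

*Proof.* Let $\mathcal P_1$ consist of
$$\begin{aligned}
\mathsf g(\mathsf s(u),x)&\to\mathsf g(u,\mathsf c(x,x))&\mathsf g(\mathsf 0,x)&\to\{\tfrac14:x,\ \tfrac34:\mathsf 0\}\\
\mathsf{dbl}(\mathsf c(x,x'),\mathsf b(y,y'))&\to\mathsf b(\mathsf{dbl}(x,y),\mathsf{dbl}(x',y'))&\mathsf{dbl}(\mathsf c(x,x'),\mathsf o)&\to\mathsf b(\mathsf o,\mathsf o)\\
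\mathsf{num}(\mathsf b(y,y'),z)&\to\mathsf{num}(y,\mathsf{num}(y',z))&\mathsf{num}(\mathsf o,z)&\to\mathsf s(z)
\end{aligned}$$
and let $\mathcal P_2$ consist of
$$\begin{aligned}
\mathsf K(\mathsf S(v),u,u,x,y,z)&\to\mathsf K(v,\mathsf E(x,z),\mathsf E(x,z),x,y,z)&\mathsf K(v,\mathsf B_0,\mathsf B_1,x,y,z)&\to y\\
\mathsf K(\mathsf Z,u,u,x,y,z)&\to x&\mathsf K(v,\mathsf B_1,\mathsf B_0,x,y,z)&\to y\\
\mathsf E(x,x)&\to\{\tfrac12:\mathsf B_0,\ \tfrac12:\mathsf B_1\}.
\end{aligned}$$

**1. $\mathcal P_1$ has linear complexity.** Let $\operatorname{len}$ count leading $\mathsf s$-symbols. Let $\kappa(\mathsf o)=1$ and $\kappa(\mathsf b(y,y'))=1+\kappa(y)+\kappa(y')$, and let $\kappa$ be $0$ on all other terms. For normal forms $x,y$, let $D(x,y)$ be the number of steps for $\mathsf{dbl}(x,y)$. Induction on $y$ shows the following for all normal forms $x,y,z$:

- $D(x,y)\le\kappa(y)$ and $\kappa({\downarrow}\mathsf{dbl}(x,y))\le3D(x,y)$.
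- $\mathsf{num}(y,z)$ takes $\kappa(y)$ steps, and $\operatorname{len}({\downarrow}\mathsf{num}(y,z))\le\kappa(y)+\operatorname{len}(z)$.

Put $V(X)=\sup_y\bigl(\mathbb E\,D(X,y)-\kappa(y)/4\bigr)\ge0$. If $X$ has root $\mathsf c$ with probability at most $\frac14$, then $V(X)=0$. We verify $(*)$ for $\Psi=\mathbb E\operatorname{len}+2\,\mathbb E\kappa+7V$ and $C=7$.

- The rules for $\mathsf{dbl}$ give $V(\mathsf c(U_1,U_2))\le1+V(U_1)+V(U_2)$. The other constructors are immediate.
- The symbol $\mathsf g$ costs at most $1+\operatorname{len}(U_1)$. Its result has $V$-value $0$, and it either equals $U_2$ or has $\operatorname{len}=\kappa=0$.
- For $\mathsf{dbl}$, the left side is at most $7\,\mathbb E\,D(U_1,U_2)$. By independence, this is at most $7V(U_1)+\frac74\mathbb E\kappa(U_2)$.
- For $\mathsf{num}$, the left side is at most $2\,\mathbb E\kappa(U_1)+\mathbb E\operatorname{len}(U_2)$.

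**2. $\mathcal P_2$ has linear complexity.** If $U_1$ has $j$ leading $\mathsf S$-symbols, then $\mathsf K(U_1,\dots,U_6)$ takes at most $3j+1$ steps. It returns $U_4$, $U_5$, or a term with root $\mathsf K$. So $(*)$ holds with $C=3$ if $\Psi$ is three times the expected number of leading $\mathsf S$-symbols.

**3. The union is expensive.** Let $h\ge1$ and $j=2h$, and abbreviate
$$\mathit{or}(x,y)=\mathsf K(\mathsf S^j(\mathsf Z),\mathsf Z,\mathsf Z,x,y,\mathsf 0).$$
For normal forms $x,y$, this returns $x$ if $x\ne\mathsf 0$. If $x=\mathsf 0$, it returns $y$ with probability at least $1-2^{-j}$. For a term $\tau$, let
$$\mathit{try}(\tau)=\mathit{or}(\mathsf g(\tau,\mathsf 0),\dots\mathit{or}(\mathsf g(\tau,\mathsf 0),\mathsf 0)\dots)$$
contain $3j$ copies of $\mathsf g(\tau,\mathsf 0)$.

Suppose that all copies of $\tau$ evaluate to $\mathsf s^l(\mathsf 0)$ with $l\ge1$. Then each $\mathsf g$-term yields the complete tree $C_l$ with $l$ levels of $\mathsf c$-symbols with probability $\frac14$, and $\mathsf 0$ otherwise. So $\mathit{try}(\tau)$ fails to yield $C_l$ with probability at most $(3/4)^{3j}+3j2^{-j}\le4j2^{-j}$.

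Next, let
$$\mathit{exp}_l(\tau)=\mathsf{num}\bigl(\mathsf{dbl}(\mathit{try}(\tau),\dots\mathsf{dbl}(\mathit{try}(\tau),\mathsf o)\dots),\ \mathsf 0\bigr)$$
contain $l$ copies of $\mathit{try}(\tau)$. Its size is $O(lj(|\tau|+j))$. If all these copies yield $C_l$, then each $\mathsf{dbl}$ doubles the number of $\mathsf o$-leaves. The term then evaluates to $\mathsf s^{2^l}(\mathsf 0)$, using at least $2^l$ steps.

Finally, the term
$$t_h=\mathit{exp}_{2^h}\bigl(\mathit{exp}_h(\mathsf s^h(\mathsf 0))\bigr)$$
has size $O(2^hh^4)$ and contains $O(2^hh^2)$ $\mathit{try}$-subterms. By a union bound over the first failure, the probability that any of them fails is $O(h^32^{-h})$. So with probability tending to $1$, the evaluation takes at least $2^{2^h}$ steps. Choosing $h$ maximal with $|t_h|\le n$ proves the claim. ∎

## 5. Modularity for Orthogonal Systems

By Thm. 4.3 and 4.4, neither left-linearity nor non-overlappingness preserves polynomial complexity. Their combination does.

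**Theorem 5.1 (Modularity of Polynomial Complexity).** *If $\mathcal P_1$ and $\mathcal P_2$ are orthogonal, then*
$$\operatorname{edc}_{\mathcal P}(n)\le2n\cdot\max_{1\le m\le n}\frac{e(m)}m.$$
*In particular, $e(n)=O(n^k)$ with $k\ge1$ implies $\operatorname{edc}_{\mathcal P}(n)=O(n^k)$.*

The idea is to replace the *sum* over skeletons in Section 3 by an *average*. Assume $e(n)<\infty$. By Thm. 3.6, canonical evaluations of terms of size at most $n$ terminate almost surely. Fix such a term $t$ and a color $d\in\{1,2\}$.

To trace values, label each symbol and variable of $t$ by its position. A symbol introduced by a right-hand side is labeled by the owner of the step. Matching ignores labels, but from now on equality of values takes them into account. Lemma 3.2 remains valid with the same proof.

An *exit* is a position not of color $d$ whose parent has color $d$. For an exit $b$ and a layer root $w$ of color $d$ below it, let $A(b,w)$ be the event

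> $b$ is the lowest layer root strictly above $w$ whose value equals $\operatorname{val}(w)$.

The *generic evaluation* for $w$ is the canonical evaluation of $t[z]_w$ for a fresh variable $z$. Here colors and layer roots still refer to $t$, and $\operatorname{val}(w)=z$. Let $p(b,w)$ be the probability of $A(b,w)$ in the generic evaluation. Put $p(b,w)=0$ if $w$ is not below $b$.

**Lemma 5.2 (Jump Probabilities).** *Let both components be orthogonal. In the canonical evaluation of $t$, the following holds.*

1. *(i) For fixed $b$, the events $A(b,w)$ are disjoint. If the root of $\operatorname{val}(b)$ is in $\Sigma_d$, then one of them occurs.*
2. *(ii) For every possible value $u$ of $w$, we have $\Pr[A(b,w)\mid\operatorname{val}(w)=u]\ge p(b,w)$. Equality holds if the root of $u$ is in $\Sigma_d$.*

The proof is in App. A.

*Proof of Thm. 5.1.* Lemma 5.2 gives $\sum_wp(b,w)\le\sum_w\Pr[A(b,w)]\le1$ for every exit $b$. Also $\sum_bp(b,w)\le1$ for every $w$, since these are probabilities of disjoint events in one generic evaluation.

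Fix a variable $x$. For every position $v$ that has color $d$ or is an exit, we define a random term $Q_v$ over $\Sigma_d$ of size at most $n$.

- If $v$ carries $f\in\Sigma_d$, then $Q_v=f(Q_{v.1},\dots,Q_{v.k})$, with independent arguments.
- If $b$ is an exit, then $Q_b$ is a fresh sample of $Q_w$ with probability $p(b,w)$. With the remaining probability, it is $x$.

Let $\operatorname{top}(s)$ result from $s$ by dropping labels and replacing the maximal subterms with roots outside $\Sigma_d$ by $x$. We show by induction that $\operatorname{top}(\operatorname{val}(v))$ has the same distribution as ${\downarrow}Q_v$.

If $v$ has color $d$, the values of its children are independent. By left-linearity, the steps owned by $v$ correspond exactly to the steps on their $\operatorname{top}$-images. This proves the claim for $v$. It also shows that the expected number of these steps equals the expected cost of $Q_v$ after its arguments have been evaluated.

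For an exit $b$ and a term $s\ne x$, Lemma 5.2 gives
$$\Pr[\operatorname{top}(\operatorname{val}(b))=s]=\sum_wp(b,w)\Pr[\operatorname{top}(\operatorname{val}(w))=s]=\Pr[{\downarrow}Q_b=s].$$
On both sides, the remaining probability belongs to $x$. This completes the induction.

For a layer root $w$ of color $d$, let $c_w$ be the expected number of steps owned by positions of its layer. Let $n_w$ be the number of positions and exits of this layer, so that $\sum_wn_w\le n$. With $b$ ranging over the exits of the layer, we have
$$\begin{aligned}
\mathbb E\,T(Q_w)&=c_w+\sum_{b,w'}p(b,w')\,\mathbb E\,T(Q_{w'}),\\
\mathbb E\,|Q_w|&\le n_w+\sum_{b,w'}p(b,w')\,\mathbb E\,|Q_{w'}|.
\end{aligned}$$
Put $\lambda_w=1-\sum_bp(b,w)\ge0$, where $b$ now ranges over all exits. Put $\gamma=\max_{1\le m\le n}e(m)/m$, so that $T(Q_w)\le\gamma|Q_w|$. Summing both relations over $w$ yields
$$\sum_wc_w=\sum_w\lambda_w\,\mathbb E\,T(Q_w)\le\gamma\sum_w\lambda_w\,\mathbb E\,|Q_w|\le\gamma n.$$
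Adding the two colors gives $T(t)\le2\gamma n$. Lemma 2.1 completes the proof. ∎

Kassing and Giesl showed that for non-overlapping linear PTRSs, the expected derivational complexities of innermost and full (i.e., unrestricted) rewriting coincide [KG25, Thm. 4.6]. This class is closed under disjoint unions, which gives the following corollary.

**Corollary 5.3 (Full Rewriting).** *If both components are non-overlapping and linear, then Thm. 5.1 also holds for full rewriting.*

## 6. Related Work

The closest work is [KG25]. Our skeletons refine its disjoint union abstraction, and our examples reuse two of its ideas. Its Counterexample 4.4 shows that two copies of a probabilistic redex can evaluate differently and thereby disable a non-left-linear rule. We turn this effect into the tests $\mathsf{eq}$ and $\mathsf E$. Its Counterexample 7.12 lets one system build a large tree by duplication and another traverse it, but this needs shared constructors. In our examples, one system does both, and the other only removes the obstacle to the traversal. We are not aware of earlier lower bounds on the expected innermost complexity of disjoint unions.

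The decomposition of mixed terms into layers is classical [Toy87, Gra95]. Thm. 3.6(iii) is a routine consequence of it and is included only for comparison. Zankl and Korp [ZK14] study a different kind of modularity for TRSs, where rules are counted relative to the remaining rules.

The dependency pair framework of [KSG25] bounds expected innermost *runtime* complexity, which only considers basic start terms. A basic term of a disjoint union uses the rules of just one component, so our effects do not arise there. Techniques to disprove (positive) almost-sure termination are developed in [KNSG26], whereas all our examples are innermost SAST.

It is well known in concurrency theory that a scheduler can correlate a choice in one component with a random outcome in another. This obstructs compositional reasoning for probabilistic automata [LSV07] and for randomized algorithms on shared objects [GHW11]. Our locks use the same effect. They can also be read as fair bets whose return grows exponentially with side information, in the spirit of Kelly [Kel56].

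## 7. Conclusion

Disjoint unions preserve finiteness of expected innermost derivation heights, but they can turn linear complexity into $n^{\Theta(n)}$. Both guesses made by the disjoint union abstraction correspond to real costs. Guessing equalities accounts for the superexponential factor, and guessing collapses accounts for the base $3^{1/3}$. For orthogonal systems, polynomial bounds carry over with their degree.

Some gaps remain:

- For finite non-overlapping components of linear complexity, we only locate the worst case between $2^{\Omega(n/\log^4n)}$ and $2^{O(n)}$.
- We do not determine the constant in the exponent of $(\log n)^{\Theta(n)}$ in Thm. 4.2.
- The arities in Thm. 4.3 grow as $\beta$ approaches $3^{1/3}$. We do not know the optimal base for a fixed bound on the arities.

## References

- [ADY20] M. Avanzini, U. Dal Lago, and A. Yamada. On probabilistic term rewriting. *Science of Computer Programming* 185, 2020.
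- [BG05] O. Bournez and F. Garnier. Proving positive almost-sure termination. In *Proc. RTA*, 2005.
- [BN98] F. Baader and T. Nipkow. *Term Rewriting and All That*. Cambridge University Press, 1998.
- [BT10] D. Berend and T. Tassa. Improved bounds on Bell numbers and on moments of sums of random variables. *Probability and Mathematical Statistics* 30(2), 2010.
- [GHW11] W. Golab, L. Higham, and P. Woelfel. Linearizable implementations do not suffice for randomized distributed computation. In *Proc. STOC*, 2011.
- [Gra95] B. Gramlich. Abstract relations between restricted termination and confluence properties of rewrite systems. *Fundamenta Informaticae* 24, 1995.
- [Kel56] J. L. Kelly, Jr. A new interpretation of information rate. *Bell System Technical Journal* 35, 1956.
- [KG25] J.-C. Kassing and J. Giesl. From innermost to full probabilistic term rewriting: Almost-sure termination, complexity, and modularity. *Logical Methods in Computer Science* 21(4), 28:1–28:79, 2025. arXiv:2409.17714.
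- [KNSG26] J.-C. Kassing, H. Nagel, A. Schlecht, and J. Giesl. Disproving (positive) almost-sure termination of probabilistic term rewriting via random walks. arXiv:2602.16522, 2026.
- [KSG25] J.-C. Kassing, L. Spitzer, and J. Giesl. Dependency pairs for expected innermost runtime complexity and strong almost-sure termination of probabilistic term rewriting. In *Proc. PPDP*, 2025. arXiv:2507.12918.
- [LSV07] N. Lynch, R. Segala, and F. Vaandrager. Observing branching structure through probabilistic contexts. *SIAM Journal on Computing* 37(4), 2007.
- [Toy87] Y. Toyama. On the Church-Rosser property for the direct sum of term rewriting systems. *Journal of the ACM* 34(1), 1987.
- [ZK14] H. Zankl and M. Korp. Modular complexity analysis for term rewriting. *Logical Methods in Computer Science* 10(1), 2014.

## Appendix A. Missing Proofs

*Proof of Lemma 5.2.* Let $d'=3-d$. All labels in $\operatorname{val}(v)$ are positions at or below $v$. So positions with equal values are comparable, and $\operatorname{val}(v)$ does not occur in the value of any position parallel to $v$.

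**1. Proof of (i).** If $A(b,w)$ and $A(b,w')$ both occur, then $w$ and $w'$ have the same value and are comparable. If they were different, the upper one would contradict the event for the lower one. So the events are disjoint.

Now let the root of $u=\operatorname{val}(b)$ be in $\Sigma_d$. Then $b$ has color $d'$. By Lemma 3.2, some layer root strictly below $b$ has value $u$. Let $w$ be the topmost one. If $w$ has color $d$, then $A(b,w)$ occurs.

Suppose instead that $w$ has color $d'$. We claim that for each layer root $v$ strictly above $w$, up to and including $b$, every occurrence of $u$ in $\operatorname{val}(v)$ stands directly below a $\Sigma_d$-symbol. For $v=b$, this contradicts $\operatorname{val}(b)=u$.

We prove the claim upwards along the path. The value of $v$ is obtained by evaluating its layer, filled with the values of the layer roots directly beneath it. Initially, every occurrence of $u$ stands directly below a $\Sigma_d$-symbol. For the first layer, this holds because the parent of $w$ has color $d$. For later layers, it is the induction hypothesis.

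- If $v$ has color $d'$, its steps treat maximal subterms with roots in $\Sigma_d$ as a whole. So they preserve the property.
- If $v$ has color $d$, its steps preserve the property unless $u$ becomes the whole term. But then $\operatorname{val}(v)=u$ with $v\ne b$, contrary to the choice of $w$.

**2. Equality in (ii).** Let the root of $u$ be in $\Sigma_d$. The parent of $w$ has color $d'$. Until a layer root strictly above $w$ returns $u$, every occurrence of $u$ stays directly below a $\Sigma_{d'}$-symbol. Rules of $\mathcal P_{d'}$ cannot look into $u$, and rules of $\mathcal P_d$ cannot look past this symbol. By left-linearity, no rule compares subterms.

So up to that moment, the evaluation is step by step the generic one, with $u$ in place of $z$. Hence $A(b,w)$ has probability $p(b,w)$.

**3. A coupling for arbitrary $u$.** In this part and the next, a *reduct* is obtained by zero or more steps at arbitrary positions, with arbitrary outcomes and arbitrary labels on new symbols. Orthogonality of $\mathcal P$ implies:

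> **(O)** Let $\ell'$ be a non-variable proper subterm of a left-hand side. Every reduct of an instance $\ell'\sigma$ has the form $\ell'\sigma'$, where each $y\sigma'$ is a reduct of $y\sigma$. No such reduct is a redex.

Indeed, non-overlappingness excludes redexes at non-variable positions of $\ell'$. By left-linearity, all other steps preserve the pattern.

Write $s\Rightarrow s'$ if $s'$ is a reduct of $s[z:=u]$. We couple the generic evaluation with the evaluation conditioned on $\operatorname{val}(w)=u$, so that corresponding results are related by $\Rightarrow$. At $w$, we have $z\Rightarrow u$.

Suppose that the two evaluations have reached $f(s_1,\dots,s_k)$ and $f(s'_1,\dots,s'_k)$, with normal forms $s_i\Rightarrow s'_i$.

- If the first term is a redex $\ell\sigma$, then by (O) and left-linearity, the second is $\ell\sigma'$ with $y\sigma\Rightarrow y\sigma'$ for all variables $y$ of $\ell$. We use the same random outcome $r_j$ on both sides and continue recursively with $r_j\sigma$ and $r_j\sigma'$.
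- Otherwise, the first term is the generic result. We evaluate the second term with fresh random choices. This only extends the reduction, so the results are related by $\Rightarrow$.

Each side has the correct distribution, and both terminate almost surely.

**4. Inequality in (ii).** It suffices to show that under this coupling, $A(b,w)$ in the generic evaluation implies $A(b,w)$ in the conditioned one. The generic value of $b$ is $z$. Since $u$ is a normal form, the conditioned value of $b$ is $u$.

Let $v$ be a layer root strictly between $b$ and $w$, and let $s$ be its generic value. Then $s\ne z$, but $s$ contains $z$, since $z$ later reaches $b$. So $s$ is not a variable, and its root label is not at or below $w$.

Suppose that the conditioned value of $v$ is $u$. The root label of $u$ is at or below $w$, so the reduction from $s[z:=u]$ to $u$ contains a root step. By (O), $s$ is therefore not an instance of a non-variable proper subterm of a left-hand side. As $s$ is a normal form, later generic steps can only move, copy, or erase it as a whole. Thus every occurrence of $z$ stays inside a copy of $s$. This contradicts the fact that the generic value of $b$ is $z$.

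So no such $v$ has value $u$, and $A(b,w)$ occurs in the conditioned evaluation. ∎
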